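# Exact confidence bounds and the sharp rate of normal approximation for an exceedance probability of a monotone computer code

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $p\in(0,1)$ be the probability that a monotone code with $d$ independent uniform inputs crosses a threshold. Bousquet's maximum-likelihood estimator of $p$ uses $n$ calls to the code, each drawn uniformly among the points whose outcome is not yet implied by monotonicity. He established its asymptotic normality, without a rate, under hypotheses on the random trajectory of the algorithm. We prove two results that need neither these hypotheses nor any smoothness. First, the same data yield randomized confidence bounds whose level is exact for every fixed $n$ and every $d$. Second, for $d\ge2$ and an empty initial design, we find the exact order, as $n\to\infty$, of the worst Kolmogorov distance between the normal law and the estimator studentized by the observed information. Over all monotone failure sets of volume $p$, this order is $n^{-1/4}$ for $d=2$, $n^{-1/3}$ for $d=3$, and $n^{-1/(2k)}(\log n)^{-(d-1-d/k)/2}$ with $k=\lfloor d/2\rfloor$ for $d\ge4$. The main tool is a sharp inequality between the expected numbers of Pareto points on the two sides of a monotone surface.

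**Keywords** Exceedance probability · Monotone code · Exact confidence bound · Berry–Esseen bound · Pareto points

## 1 Introduction

A safety study often reduces to evaluating $p=P(G(\mathbf X)\le0)$, where $\mathbf X$ is a random input and $G$ is a code that can be run only a limited number $n$ of times. When $G$ is monotone, a single run settles the sign of $G$ on a whole box. De Rocquigny (2009) used this fact to enclose $p$ between sure bounds $p_n^-\le p\le p_n^+$. These bounds tighten slowly: in dimension $d\ge2$, no design has a worst-case width of smaller order than $n^{-1/(d-1)}$ (Bai et al. 2025). Statistical inference between the bounds is therefore needed.

Bousquet (2010) proposed to draw each new point uniformly in the undecided region and to maximize the likelihood of the observed signs. His Theorem 1 states that the resulting estimator $\hat p_n$ is asymptotically normal. Besides local smoothness of the limit state surface, it assumes a quantitative law of large numbers for the likelihood weights, and the symmetry condition $(p_n^+-p)/(p-p_n^-)\to1$. The published version (Bousquet 2012, Theorem 3.1) has hypotheses of the same kind. Neither version bounds the error of the normal approximation, and a recent review (Bousquet 2024) stresses the need for guarantees at finite $n$.

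Related work in stochastic geometry gives Berry–Esseen bounds for the number of Pareto points of a sample in particular regions, such as a triangle, a cube or a region under a smooth surface (Bai et al. 2003, Lachièze-Rey et al. 2019, Bhattacharjee and Molchanov 2022). Estimators built on the hull of a Poisson sample are studied by Reiß and Selk (2017) and Last and Molchanov (2022). These works concern other statistics, computed from a non-sequential sample on one side of the surface.

This article strengthens Bousquet's theorem in two ways, keeping his sampling scheme.

* **Exact inference.** There is a computable function $\Pi_n$ such that $\Pi_n(p)$ is exactly uniform, for every $n$, every $d$ and every monotone code with $p$ strictly between the initial bounds (Theorem 1). It uses one auxiliary random number, and its inversion gives confidence bounds of exact level.
* **The sharp rate.** For $d\ge2$, we determine up to constant factors the worst-case error of the normal approximation for $\hat p_n$, studentized by the observed information (Theorem 2). With an empty initial design, the upper bound holds once $n\ge C\log^d(1/(p(1-p)))$, and its constants depend only on $d$. In this range the exact bounds agree to first order with the normal ones (Corollary 1).

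Section 2 describes the scheme. Section 3 introduces the estimator and the pivot, and Section 4 treats the rate. Section 5 discusses the scope of the results. Appendices A and B contain the geometric and probabilistic lemmas, and Appendix C proves the statements of the main text.

## 2 The sampling scheme

### 2.1 Assumptions and notation

Write $\mathbb U=[0,1]^d$, $|\cdot|$ for Lebesgue measure, $\preceq$ for the coordinatewise order, and $[x,y]=\{z:x\preceq z\preceq y\}$. The vectors $e_1,\dots,e_d$ form the canonical basis, and $\mathbf 1$ is their sum.

**Assumption 1.** $\mathbf X$ is uniform on $\mathbb U$, $G$ is nondecreasing for $\preceq$, and $0<p<1$.

The failure set $A=\{G\le0\}$ is then a *lower set*: if $x\in A$ and $0\preceq y\preceq x$, then $y\in A$. Put $B=\mathbb U\setminus A$. The boundary of a lower set is Lebesgue-null, so we take $A$ closed. Conversely, every nonempty closed lower set is the failure set of the continuous monotone code $\operatorname{dist}(\cdot,A)$.

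Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\asymp$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

### 2.2 The algorithm

A point is *dominated* if it lies below a known failure point or above a known safe point. The algorithm starts from a finite deterministic design, possibly empty. At each step it draws a point uniformly in the non-dominated set and calls $G$ there. After $n$ steps, $p_n^-$ is the dominated volume in $A$ and $1-p_n^+$ is the dominated volume in $B$.

**Assumption 2.** $p_0^-<p<p_0^+$.

This is automatic for the empty initial design. Both assumptions are in force throughout.

We index each bound by the calls that move it. Let $\alpha_j$ be the lower bound after $j$ failure calls, and $\beta_j$ the upper bound after $j$ safe calls. Put
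$$a_j=p-\alpha_j,\qquad b_j=\beta_j-p .$$
If $K$ of the first $n$ calls are failures, then $p_n^-=\alpha_K$ and $p_n^+=\beta_{n-K}$.

### 2.3 A continuous-time representation

Let points arrive according to a unit-rate Poisson process on $\mathbb U\times(0,\infty)$. Call $G$ at each point that is not dominated when it arrives. The successive calls then have the law described above. Let $\tau$ be the time of the $n$-th call, and let $a(t)$ and $b(t)$ be the non-dominated volumes in $A$ and $B$ at time $t$.

**Lemma 1.** *Almost surely all $a_j$ and $b_j$ are positive. The $i$-th failure call and the $i$-th safe call occur at the times*
$$S_i^-=\sum_{j=0}^{i-1}\frac{E_j}{a_j},\qquad S_i^+=\sum_{j=0}^{i-1}\frac{E'_j}{b_j},$$
*where the $E_j,E'_j$ are independent standard exponential variables, independent of the two sequences $(\alpha_j)_{j\ge0}$ and $(\beta_j)_{j\ge 0}$.*

Given the two sequences of bounds, the signs thus form a generalized Pólya urn. The representation is Rubin's embedding of such urns (Davis 1990; see also Athreya and Karlin 1968).

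## 3 The maximum-likelihood estimator and an exact pivot

### 3.1 Definition

Sums and products over $j$ start at $j=0$. Up to a factor free of $\theta$, Bousquet's likelihood is
$$\mathcal L_n(\theta)=\prod_{j<K}(\theta-\alpha_j)\prod_{j<n-K}(\beta_j-\theta).$$
It is strictly log-concave, and $\hat p_n$ is its maximizer on $[p_{n-1}^-,p_{n-1}^+]$. The observed information is
$$I_n(\theta)=\sum_{j<K}(\theta-\alpha_j)^{-2}+\sum_{j<n-K}(\beta_j-\theta)^{-2}.$$
We study
$$T_n=I_n(\hat p_n)^{1/2}(\hat p_n-p),\qquad \Delta_n(A)=\sup_{x\in\mathbb R}|P(T_n\le x)-\Phi(x)| .$$

### 3.2 Exact confidence bounds

Let $P^*$ integrate over fresh independent standard exponentials $E_j,E'_j$, with the data held fixed. For $\theta\in(p_n^-,p_n^+)$ put
$$F_n^-(\theta)=P^*\Big(\sum_{j<K}\frac{E_j}{\theta-\alpha_j}>\sum_{j\le n-K}\frac{E'_j}{\beta_j-\theta}\Big),\qquad
F_n^+(\theta)=P^*\Big(\sum_{j\le K}\frac{E_j}{\theta-\alpha_j}>\sum_{j<n-K}\frac{E'_j}{\beta_j-\theta}\Big).$$
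These expressions involve only bounds that are known after $n$ calls. With $V$ uniform on $[0,1]$ and independent of the data, define
$$\Pi_n(\theta)=(1-V)F_n^-(\theta)+VF_n^+(\theta),\qquad
\theta_n(q)=\sup\{\theta\in(p_n^-,p_n^+):\Pi_n(\theta)\ge1-q\},$$
where $\sup\emptyset=p_n^-$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $d\ge1$ and $n\ge1$, the variable $\Pi_n(p)$ is uniform on $[0,1]$, and*
$$P\big(p\le\theta_n(q)\big)=q\qquad\text{for all }q\in(0,1).$$

Thus $[\theta_n(q/2),\theta_n(1-q/2)]$ has coverage exactly $1-q$ and lies within the sure bounds. The estimator $\theta_n(1/2)$ is median-unbiased. Since $F_n^-\le F_n^+$, taking $V=1$ for upper limits and $V=0$ for lower limits gives conservative bounds without randomization. The construction is the analogue of those of Clopper and Pearson (1934) and Stevens (1950) for a binomial proportion.

**Remark 1.** Consider the walk from $(0,0)$ that moves from $(i,j)$ to $(i+1,j)$ with probability $(\theta-\alpha_i)/(\beta_j-\alpha_i)$, and to $(i,j+1)$ otherwise. Then $F_n^+(\theta)$ is the probability of reaching $j=n-K$ before $i=K+1$. Likewise $F_n^-(\theta)$ is the probability of reaching $j=n-K+1$ before $i=K$. Given the bounds, each takes $O(n^2)$ arithmetic operations.

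### 3.3 From the pivot to the normal law

For $\theta\in(p_n^-,p_n^+)$ put $\sigma(\theta)=I_n(\theta)^{1/2}$. Let $c_1,\dots,c_n$ be the numbers
$$\frac1{\sigma(\theta)(\theta-\alpha_j)}\quad(j<K),\qquad \frac{-1}{\sigma(\theta)(\beta_j-\theta)}\quad(j<n-K),$$
and set
$$z(\theta)=\sum_ic_i,\qquad\gamma(\theta)=\sum_ic_i^3,\qquad h(\theta)=\frac1{\sigma(\theta)\min(\theta-p_n^-,\,p_n^+-\theta)}.$$
Then $\sum c_i^2=1$, $|c_i|\le h(\theta)$ and $|\gamma(\theta)|\le h(\theta)$. The quantity $z$ is the standardized score, and $\gamma$ measures its skewness. The quantity $h$ is the ratio of the standard error to the distance from the nearer sure bound.

**Proposition 1.** *There is an absolute constant $C$ such that, for all $d,n\ge1$ and $\eta>0$,*
$$\Delta_n(A)\le C\eta+P\big(h(p)>\eta\big).$$

## 4 The worst-case rate of normal approximation

In this section $d\ge2$ and, except in Remark 2, the initial design is empty. Put
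$$k=\lfloor d/2\rfloor,\qquad \kappa=\max\Big(\frac d{d-1},\,k\Big),\qquad \ell_p=\log\frac1{p(1-p)},\qquad \rho_n=n^{-1/(2\kappa)}(\log n)^{-(d-1-d/\kappa)/2}.$$
Note that $\ell_p>1$.

### 4.1 The balance between the two Pareto fronts

Let $v^-(x)=|\{y\in A:y\succeq x\}|$ and $v^+(x)=|\{y\in B:y\preceq x\}|$. Define
$$m^-(t)=t\,\mathrm E\,a(t)=t\int_Ae^{-tv^-},\qquad m^+(t)=t\,\mathrm E\,b(t)=t\int_Be^{-tv^+},$$
$$\mu(t)=\min\big(m^-(t),m^+(t)\big),\qquad\Lambda(t)=\int_0^t\big(m^-(s)+m^+(s)\big)\frac{ds}s .$$
The numbers $m^-(t)$ and $m^+(t)$ are the expected numbers of maximal failure points and of minimal safe points at time $t$. The number $\Lambda(t)$ is the expected number of calls.

The smaller front will play the role of an effective sample size. The next result limits how small it can be for a given number of calls.

**Proposition 2.** *For every lower set $A$ and every $t\ge2$, one has $(\log t)^d\le C(\ell_p^d+\Lambda(t))$. If moreover $\Lambda(t)\ge C\ell_p^d$, then*
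$$\mu(t)\ge c\,\Lambda(t)^{1/\kappa}\big(\log\Lambda(t)\big)^{d-1-d/\kappa}.$$

**Proposition 3.** *Let $n\ge C\ell_p^d$. On an event of probability at least $1-Cn^{-2}$, the following hold.*

*(a) $n/2\le\Lambda(\tau)\le2n$.*

*(b) $\sigma(p)^2\asymp\tau^2/\mu(\tau)$ and $h(p)\asymp\mu(\tau)^{-1/2}$.*

*(c) If $m^+\ge\frac74m^-$ on $[\tau/2,\tau]$, then $\gamma(p)\ge c\,h(p)$.*

### 4.2 Main theorem

**Theorem 2.** *Let $d\ge2$ and let the initial design be empty. There are constants $c,C>0$, depending only on $d$, with the following properties.*

*(a) For every lower set $A$ of volume $p\in(0,1)$ and every $n\ge C\ell_p^d$,*
$$\Delta_n(A)\le C\rho_n .$$
*Moreover $I_n(\hat p_n)^{-1}\le Cn^{-1-2/(d-1)}$ with probability at least $1-C\rho_n^2$.*

*(b) For every $p\in(0,1)$ and every $n\ge n_0(d,p)$, some lower set $A$ of volume $p$ satisfies*
$$\Delta_n(A)\ge c\rho_n .$$
*For $d=2,3$ one may take the cube $[0,p^{1/d}]^d$. For $d\ge4$ the set depends on $n$.*

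*(c) Suppose that, near some interior point of $\mathbb U$, the boundary of $A$ is a $\mathcal C^1$ hypersurface whose normal has no zero coordinate. Then $\Delta_n(A)\le C_An^{-1/2}$, with $C_A$ depending on $A$.*

In particular $\sup_{|A|=p}\Delta_n(A)\asymp\rho_n$ for large $n$. The first cases are as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\rho_n$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/4}(\log n)^{-1/2}$ | $n^{-1/4}(\log n)^{-3/4}$ | $n^{-1/6}(\log n)^{-3/2}$ |

Two mechanisms produce these rates. For a cube, only about $n^{(d-1)/d}$ of the $n$ points remain on the fronts. From dimension 4 on, one front can be polynomially smaller than the other, and this second effect dominates. The proof also shows that for the cube $(p_n^+-p)/(p-p_n^-)\ge3/2$ with probability tending to one. So the symmetry hypothesis of Bousquet (2010) excludes some very simple codes.

**Corollary 1.** *In the setting of Theorem 2(a), for each $q\in(0,1)$ there is $C_q=C(d,q)$ such that, with probability at least $1-C_q\rho_n^2$,*
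$$\big|I_n(\hat p_n)^{1/2}\big(\theta_n(q)-\hat p_n\big)-\Phi^{-1}(q)\big|\le C_q\rho_n .$$

The exact intervals therefore have, to first order, the same length as the normal ones.

**Remark 2.** Suppose the initial design consists of points interior to $A$ or to $B$. Then Theorem 2(a,c) and Corollary 1 still hold for $n$ beyond a threshold depending on $A$ and on the design. Indeed, outside an event of probability $o(n^{-2})$, each initial point is dominated by a Poisson point before time $\sqrt n$. From then on $a(t)$ and $b(t)$ are the same as for the empty design, and $\int_0^t(a+b)$ differs by at most $\sqrt n$. The estimates (9) and (10) below remain valid, and the rest of the proofs is unchanged.

## 5 Discussion

### 5.1 Main results

Normal intervals are asymptotically valid uniformly over monotone failure sets of a given volume, but their worst-case error decays very slowly in high dimension. The bounds $\theta_n(q)$ have no coverage error and need no further call to the code. They are therefore preferable when a confidence level has to be certified.

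### 5.2 Limitations

We studentize by the observed information. Bousquet uses the expected information and a plug-in estimate of it, and we claim no rate for those normalizations. The constants of Theorem 2 are not explicit, and we do not claim that the rate in part (c) is optimal. Theorem 1 requires a budget $n$ fixed in advance, exactly uniform draws, and exact computation of the dominated volumes.

## A Geometry of lower sets

Let $D\subset\mathbb U$ be a closed lower set of positive volume. For $x\in D$ put
$$D_x=\{y\in D:y\succeq x\},\qquad v(x)=|D_x|,\qquad w(x)=\max_{y\in D_x}|[x,y]|\le v(x).$$
Also put $W(\varepsilon)=|\{x\in D:v(x)\le\varepsilon\}|$ and $m(t)=t\int_De^{-tv}$. Taking $D=A$ gives $m^-$ and a function $W^-$. Taking for $D$ the closure of $\mathbf 1-B$ gives $m^+$ and $W^+$. The set $\{v\le\varepsilon\}$ and the largest boxes are analogues of the wet part and the Macbeath regions of a convex body (Bárány and Larman 1988).

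### A.1 Basic properties

**Lemma 2.** *(a) $W(\lambda\varepsilon)\le\lambda W(\varepsilon)$ for $\lambda\ge1$. The function $m(t)$ is nondecreasing, $m(t)/t$ is nonincreasing, and $e^{-1}tW(1/t)\le m(t)\le2tW(1/t)$.*

*(b) For every box $Q\subset[0,\infty)^d$ and $\eta>0$,*
$$|\{x\in Q\cap D:w(x)<\eta\}|\le d\,\eta^{1/d}|Q|^{1-1/d}.$$
*In particular $v>0$ almost everywhere, $W(\varepsilon)\le d\varepsilon^{1/d}$ and $m(t)\le2d\,t^{1-1/d}$.*

*(c) $|\{w\le\varepsilon\}|\le CW(\varepsilon)$.*

*Proof.* (a) Fix $x'=(x_2,\dots,x_d)$, and let $[0,f]$ be the corresponding section of $D$. The value $v(f-s,x')$ is the integral over $[f-s,f]$ of a nonnegative nonincreasing function. It is therefore convex and nondecreasing in $s$, and it vanishes at $s=0$. Hence $v(f-s,x')\le\lambda\varepsilon$ implies $v(f-s/\lambda,x')\le\varepsilon$. Integration over $x'$ gives the first claim. The others follow from the definition of $m$ and the identity $m(t)=\int_0^\infty tW(s/t)e^{-s}ds$.

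(b) Let $\delta$ be the vector of side lengths of $Q$, and choose $s$ with $s^d|Q|=\eta$. If $w(x)<\eta$, then $x+s\delta\notin D$. The points of $Q\cap D$ with this last property have volume
$$|Q\cap D|-|(Q+s\delta)\cap D|\le|Q\setminus(Q+s\delta)|\le ds|Q|.$$

(c) By (b) we may ignore $\{w=0\}$. Suppose $0<w(x)\le\varepsilon$, and let $[x,x+s]$ be a largest box. Take $y\in[x+s/2,x+s]$ and $y'\in D_y$. Maximality forces $y'_i-x_i\le2^{d-1}s_i$ for all $i$, so $v(y)\le2^{d(d-1)}\varepsilon$.

Thus $x$ lies in a box in which $\{v\le2^{d(d-1)}\varepsilon\}$ has density at least $2^{-d}$. The maximal operator over axis-parallel boxes is bounded on $L^2(\mathbb R^d)$ (Jessen et al. 1935). So $|\{w\le\varepsilon\}|\le CW(2^{d(d-1)}\varepsilon)$, and (a) concludes. ∎

### A.2 Approximate Pareto sets

A *shape* is a vector $u\in\{0,1,2,\dots\}^d$. Write $|u|=\sum u_i$ and $\delta(u)=(2^{-u_1},\dots,2^{-u_d})$. Let $N(u)$ be the least size of a set $P\subset D$ such that every $x\in\mathbb U$ with $x+2\delta(u)\in D$ lies below some point of $P$. This is an additive version of the approximate Pareto sets of Papadimitriou and Yannakakis (2000). Clearly $N$ is nondecreasing for $\preceq$.

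**Lemma 3.** *Let $l\ge0$ be an integer and $\varepsilon=2^{-l}$.*

*(a) $\sum_{|u|=l}N(u)\le CW(\varepsilon)/\varepsilon$.*

*(b) If $y\in D$, $r\ge4d$ and $w(y)\ge2^r\varepsilon$, then $|D_y\cap\{v\le\varepsilon\}|\ge c\,r^{d-1}\varepsilon$.*

*Proof.* (a) For $\lambda\in[1/2,1]$, consider the lower set $D^\lambda=\{w\ge\lambda\varepsilon\}$. For $|u|=l$ and $\delta=\delta(u)$ put
$$S_{u,\lambda}=\{x\in D^\lambda:x+\delta_ie_i\notin D^\lambda\text{ for all }i\}.$$
Take any translate of the lattice $\prod_i\delta_i\mathbb Z$. If $x\in\mathbb U$ and $x+2\delta\in D$, round $x$ up to a lattice point $y$. Then $y+\delta\in D$, so $y\in D^\lambda$. Hence $x$ lies below a maximal lattice point of $D^\lambda$, and such points belong to $S_{u,\lambda}$. Averaging over the translates gives
$$N(u)\le|S_{u,\lambda}|/\varepsilon .$$

Next we bound the overlap of the sets $S_{u,\lambda}$. Let $x\in S_{u,\lambda}$, let $[x,x+s]$ be a largest box, and put $\chi=1-\lambda\varepsilon/w(x)\in[0,1)$. We claim that $\delta_i>\chi s_i$ for all $i$. This is clear if $\delta_i>s_i$. Otherwise it follows from
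$$w(x)(1-\delta_i/s_i)\le w(x+\delta_ie_i)<\lambda\varepsilon .$$
Taking the product gives $\varepsilon>\chi^dw(x)$. Since $w(x)\ge2\varepsilon$ implies $\chi\ge1/2$, we get $\varepsilon/2\le w(x)\le2^d\varepsilon$ in all cases.

If $\chi>0$, the numbers $\log_2(\delta_i/(\chi s_i))$ are positive and their sum is at most $1+d\log_2(1/\chi)$. So, for given $x$ and $\lambda$, at most $(2+d\log_2(1/\chi))^{d-1}$ shapes with $|u|=l$ satisfy $x\in S_{u,\lambda}$. This bound is integrable over $\chi\in(0,1)$, and $|d\lambda/d\chi|=w(x)/\varepsilon\le2^d$. Averaging over $\lambda$ therefore gives
$$\sum_{|u|=l}N(u)\le C\varepsilon^{-1}|\{w\le2^d\varepsilon\}|.$$
Lemma 2(a,c) finishes the proof.

(b) We apply (a) to the lower set $D_y-y$, for which $W(\varepsilon)$ is the volume to be bounded. Let $[y,y+s]$ be a largest box and $u_i^0=\lceil\log_2(2/s_i)\rceil$. Then $|u^0|\le2d+l-r\le l-r/2$. Every $u\succeq u^0$ has $2\delta(u)\in D_y-y$, so $N(u)\ge1$ for this set. At least $cr^{d-1}$ such shapes have $|u|=l$. ∎

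### A.3 Passing to the other side of the surface

In this subsection $d\ge2$. We use the following result of Kaplan et al. (2008), which builds on Boissonnat et al. (1998); see also Klamroth et al. (2015).

> Given $N$ points of $\mathbb R^d$, no two of which share a coordinate, at most $CN^{\lfloor d/2\rfloor}$ orthants $\{y:y_i>x_i\text{ for all }i\}$ contain none of the points and are maximal with this property.

A *lower orthant* is a product of $d$ intervals that are all unbounded below.

**Lemma 4.** *Let each of $H_1,\dots,H_d\subset\mathbb R^d$ be a union of at most $N$ lower orthants, and let $\delta\in(0,\infty)^d$. Then*
$$|\{x:\ x\in H_j\text{ and }x+\delta_je_j\notin H_j\text{ for all }j\}|\le CN^k\textstyle\prod_j\delta_j .$$

*Proof.* By scaling, take $\delta=\mathbf 1$. By averaging over translates of $\mathbb Z^d$, it suffices to bound by $CN^k$ the number of integer points of the set in an arbitrary bounded window. On the integer points of a slightly larger window, each orthant agrees with $\{x\preceq g\}$ for some integer vector $g$.

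Let $\mathcal P$ consist of the points $g+(\mathbf 1-e_j)/2$, where $1\le j\le d$ and $g$ comes from an orthant of $H_j$. Let $x$ be one of the integer points to be counted. No point of $\mathcal P$ exceeds $x$ strictly in every coordinate, since this would give $x+e_j\in H_j$ for some $j$. On the other hand, for each $j$ some $\pi^j\in\mathcal P$ has $\pi^j_j=x_j$ and $\pi^j_i\ge x_i+1/2$ for $i\ne j$.

Perturb all coordinates of $\mathcal P$ by less than $1/10$ so that they become distinct. The open upper orthant with apex $x+\mathbf 1/10$ is still empty. Enlarge it to a maximal empty one. The points $\pi^j$ keep the new apex within $1/10$ of $x$ in each coordinate. Distinct points $x$ thus give distinct maximal empty orthants of a set of at most $dN$ points. ∎

Extend $A$ to the lower set $\tilde A=A\cup\{x\in\mathbb R^d:\min_ix_i<0\}$ of $\mathbb R^d$. Put $R=4d+4$ and $\mathcal O=\{-2R,\dots,2R\}^d$. Products of vectors are taken coordinatewise.

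For a point $x$ and a shape $u$, with $\delta=\delta(u)$, a *$j$-witness* is a point $y=x+o\delta$, $o\in\mathcal O$, such that
$$y+2\delta\in\tilde A\qquad\text{and}\qquad y+R\delta_je_j\notin\tilde A .$$
Let $\mathcal C_u$ be the set of points that have a $j$-witness for every $j$.

**Lemma 5.** *If $x\in B$ and $v^+(x)\le2^{-l}$, then $x\in\mathcal C_u$ for some shape with $|u|=l$.*

*Proof.* Suppose not. Label each shape with $|u|=l$ by a direction $j$ for which there is no witness. If $u_j=0$, then $x-4e_j$ is a $j$-witness. So the label $j$ occurs only where $u_j>0$. This is already a contradiction if $l=0$.

For $l\ge1$ we have a Sperner labelling of the integer points of the simplex $\{|u|=l\}$. In the standard (Freudenthal) triangulation, the vertices of a cell differ by at most one in each coordinate. Sperner's lemma gives a cell with vertices $u^1,\dots,u^d$ such that $u^j$ has label $j$. The vectors $\delta^j=\delta(u^j)$ agree coordinatewise up to factors in $\{1/2,1,2\}$.

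The point $y^0=x-2\delta^1$ lies in $\tilde A$. Otherwise $[y^0,x]\subset B$, and then $v^+(x)\ge2^{d-l}$. Define
$$y^j=y^{j-1}-2\delta^j+R\delta^j_je_j,\qquad j=1,\dots,d .$$
The point $y^{j-1}-2\delta^j$ equals $x+o\delta^j$ for an integer vector $o$ with entries in $[-4(d+1),2R]$, so $o\in\mathcal O$. This point is not a $j$-witness for $u^j$. Hence $y^{j-1}\in\tilde A$ implies $y^j\in\tilde A$, and by induction $y^d\in\tilde A$.

But $y^d_i-x_i\ge(R-4(d+1))\delta^i_i=0$ for all $i$. So $x\in\tilde A$, a contradiction. ∎

In the next lemma $N$, $v$ and $w$ refer to $D=A$. The second bound uses random sampling in the manner of Clarkson and Shor (1989).

**Lemma 6.** *Let $|u|=l$, $\varepsilon=2^{-l}$, $M\ge m^-(2^l)$ and $r\ge4d$. Then*
$$|\mathcal C_u|\le C\varepsilon\,(N(u)+1)^k\qquad\text{and}\qquad|\mathcal C_u|\le C\varepsilon\big[(1+M/r^{d-1})^k+2^rM\big].$$

*Proof.* For a finite set $P\subset A$ put
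$$H(P)=\{y:\min_iy_i<0\}\cup\bigcup_{g\in P}\{y\preceq g\}.$$
This subset of $\tilde A$ is a union of $\#P+d$ lower orthants. Let $\mathcal C_u(P)$ be the set of points that have, for each $j$, a $j$-witness in $H(P)$. Such a witness $y$ satisfies $y+R\delta_je_j\notin H(P)$. Apply Lemma 4, with steps $R\delta$, to the translates of $H(P)$ given by each of the boundedly many choices of $d$ offsets. This yields
$$|\mathcal C_u(P)|\le C\varepsilon(\#P+1)^k.\tag{1}$$
If $P$ realizes $N(u)$, every witness lies in $H(P)$. This proves the first bound.

For the second, discard the points $x$ such that $x+o\delta\in\{y\in A:w(y)<2^r\varepsilon\}$ for some $o\in\mathcal O$. By Lemma 2(a,c), their volume is at most $C2^r\varepsilon M$.

Let $P$ be a Poisson process on $\{v\le\varepsilon\}$ with intensity $C_0/(r^{d-1}\varepsilon)$. By Lemma 3(b), we can choose $C_0=C_0(d)$ so that each $y\in A$ with $w(y)\ge2^r\varepsilon$ lies in $H(P)$ with probability at least $1-1/(2d)$. Each remaining point of $\mathcal C_u$ then lies in $\mathcal C_u(P)$ with probability at least $1/2$. So the remaining points have volume at most $2\,\mathrm E|\mathcal C_u(P)|$. The variable $\#P$ is Poisson with mean at most $CM/r^{d-1}$, and (1) concludes. ∎

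## B Two probabilistic estimates

### B.1 Expansions of the pivot and of the estimator

**Lemma 7.** *Fix the data and $\theta\in(p_n^-,p_n^+)$, and write $\sigma,z,\gamma,h$ for the values at $\theta$. The following hold with absolute constants.*

*(a) $\big|\Pi_n(\theta)-\Phi(z)-\frac\gamma3(z^2-1)\varphi(z)\big|\le h\varphi(z)+Ch^2$.*

*(b) If $h|y|\le1/2$, then $\theta'=\theta+y/\sigma$ lies in $(p_n^-,p_n^+)$, $h(\theta')\le3h$, and*
$$\frac{\sigma(\theta')}\sigma=1+O(h|y|)\in[\tfrac23,2],\qquad\frac{\sigma(\theta')z(\theta')}{\sigma}=z-y+O(hy^2).$$

*(c) If $h|z|\le1/4$, then $\sigma|\hat p_n-\theta|\le2|z|$, $z(\hat p_n)=0$, and*
$$I_n(\hat p_n)^{1/2}(\hat p_n-\theta)=z(1+\epsilon)\qquad\text{with }0\le\epsilon\le Ch^2z^2 .$$

*Proof.* (a) We may assume $h\le1$. The argument is a classical Edgeworth expansion. Let $Y=\sum c_i(E_i-1)$, with characteristic function $f(s)=\prod_i e^{-\mathrm isc_i}/(1-\mathrm isc_i)$. For $h|s|\le1/2$, the logarithmic series gives
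$$\Big|\log f(s)+\frac{s^2}2\Big|\le\frac23h|s|^3\le\frac{s^2}3,\qquad\Big|\log f(s)+\frac{s^2}2-\frac{\gamma(\mathrm is)^3}3\Big|\le h^2s^4 .$$
With $f_0(s)=e^{-s^2/2}(1+\gamma(\mathrm is)^3/3)$, it follows that $|f-f_0|\le Ch^2(s^4+s^6)e^{-s^2/6}$ in this range.

Concavity of the logarithm gives $|f(s)|\le(1+h^2s^2)^{-1/(2h^2)}$ for all $s$. So the integral of $(|f|+|f_0|)/|s|$ over $h|s|>1/2$ is $O(h^2)$. Thus $\int|f-f_0|\,ds/|s|\le Ch^2$, and Fourier inversion yields
$$\sup_x|P^*(Y>-x)-\Psi(x)|\le Ch^2,\qquad\Psi(x)=\Phi(x)+\frac\gamma3(x^2-1)\varphi(x).$$

Each of $F_n^\pm(\theta)$ equals $P^*(Y+z+c'E>0)$, where $|c'|\le h$ and $E$ is a further independent exponential. By Taylor's formula,
$$\mathrm E^*\Psi(z+c'E)=\Psi(z)+c'\varphi(z)+O(h^2).$$
This proves (a).

(b) Put $g_i=1/(1+c_iy)$. Then $g_i\in[2/3,2]$ and $g_i=1+O(h|y|)$. We have
$$\frac{\sigma(\theta')^2}{\sigma^2}=\sum c_i^2g_i^2,\qquad\frac{(\log\mathcal L_n)'(\theta')}\sigma=\sum c_ig_i=z-y\sum c_i^2g_i .\tag{2}$$
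Also $(\log\mathcal L_n)'(\theta')=\sigma(\theta')z(\theta')$. Finally, the distances from $\theta'$ to the two sure bounds are at least half of those from $\theta$. All the claims follow.

(c) The last expression in (2) is nonnegative at $y=-2|z|$ and nonpositive at $y=2|z|$. It therefore vanishes at some $\hat y$ between them, and $\hat p_n=\theta+\hat y/\sigma$ by concavity. At this point
$$I_n(\hat p_n)^{1/2}(\hat p_n-\theta)=z\,\frac{(\sum c_i^2g_i^2)^{1/2}}{\sum c_i^2g_i}.$$
The square of the fraction is $1+\operatorname{Var}(g)/(\mathrm Eg)^2$ under the probability weights $c_i^2$. Since $\operatorname{Var}(g)\le Ch^2z^2$, this proves (c). ∎

### B.2 Concentration of the non-dominated volumes

We use Proposition 3.1 of Wu (2000), applied to $F$ and $-F$.

> Let $F$ be an integrable functional of a Poisson process with intensity measure $\nu$, and let $\nabla_yF$ be its change when a point is added at $y$. If $|\nabla_yF|\le\beta$ and $\int(\nabla_yF)^2\nu(dy)\le s^2$, then
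> $$P(|F-\mathrm EF|>x)\le2\exp\Big(-\frac x{2\beta}\log\Big(1+\frac{\beta x}{s^2}\Big)\Big).$$

**Lemma 8.** *Let $d\ge2$, let the initial design be empty, and let $n\ge n_0(d)$. With probability at least $1-n^{-2}$,*
$$|ta(t)-m^-(t)|\le\frac{m^-(t)+n^{1/d}}{\log n}\qquad\text{for all }t\in[1,e^n].$$
*The same holds for $b$ and $m^+$.*

*Proof.* By symmetry we treat only $a$, with $D=A$. Fix $t\in[1,e^n]$ and put
$$m=m^-(t),\quad\lambda=10\log n,\quad\varepsilon=\lambda/t,\quad S=\{v\le\varepsilon\},\quad Z=\{w<\varepsilon n^{-d(d+4)}\}.$$
Lemma 2(a) gives $t|S|\le e\lambda m$. We compare $ta(t)$ with
$$F=t\int_S\mathbb 1\{\text{no point has arrived in }D_x\setminus Z\text{ by time }t\}\,dx .$$

*Truncation error.* If $x\in S$ and $y\in D_x$, then $\prod(y_i-x_i)\le\varepsilon$. Round the differences $y_i-x_i$ up to powers of two. This shows that $D_x$ is covered by the boxes $[x,x+\delta(u)]$ with
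$$|u|=\max\big(0,\lfloor\log_2(2^{-d}/\varepsilon)\rfloor\big).$$
There are at most $Cn^{d-1}$ of them, each of volume at most $2^{d+1}\varepsilon$. By Lemma 2(b), $|D_x\cap Z|\le C\varepsilon n^{-5}$. Hence
$$\mathrm E|ta(t)-F|\le t\int_{D\setminus S}e^{-tv}+t^2\int_S|D_x\cap Z|\,dx\le2e^{-\lambda/2}m^-(t/2)+C\lambda^2n^{-5}m\le C\lambda^2n^{-5}m .\tag{3}$$

*Effect of one point.* We have $\nabla_yF=0$ unless $y\in D\setminus Z$. For such $y$, let $[y,y+s]$ be a largest box and put $Q=\varepsilon/w(y)\le n^{d(d+4)}$. If $x\in S$ and $x\preceq y$, the numbers $(y_i+s_i-x_i)/s_i$ are at least one and have product at most $Q$. There is no such $x$ if $Q<1$. Otherwise these points fill a volume at most $w(y)Q(\log Q)^{d-1}$. Consequently
$$|\nabla_yF|\le C(\log n)^d .$$
Moreover $t\int|\nabla_yF|\,dy\le t^2\int_Sv\le e\lambda^2m$, so
$$t\int(\nabla_yF)^2dy\le C(\log n)^{d+2}(m+n^{1/d}).$$

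*Conclusion.* Put $x_0=(m+n^{1/d})/(6\log n)$. Wu's inequality gives
$$P(|F-\mathrm EF|>x_0)\le2\exp\big(-cn^{1/d}(\log n)^{-d-4}\big).$$
By (3), $|\mathrm EF-m|\le x_0$ for large $n$, and $P(|ta(t)-F|>x_0)\le Cn^{-5}(\log n)^3$. Thus $P(|ta(t)-m|>3x_0)\le Cn^{-5}(\log n)^3$.

Take a union bound over $t=e^{i/n}$, $0\le i\le n^2$. Between consecutive grid points, $a$ is nonincreasing, while $t$ and $m^-(t)$ vary by a factor at most $e^{1/n}$. The stated bound follows for large $n$. ∎

## C Proofs of the results of Sections 2–4

From now on, $\sigma,z,\gamma,h$ without an argument denote the values at $\theta=p$.

**Proof (Lemma 1).** A new failure point $x$ almost surely has $v^-(x)>0$, by Lemma 2(b). The other points of $A$ above $x$ are not dominated just after this call, since otherwise $x$ would already have been dominated. Together with Assumption 2, this gives $a_j>0$ for all $j$.

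The failure calls depend only on the arrivals in $A$. Given the past at the $j$-th of them, the waiting time for the next is exponential with rate $a_j$. The next location is independent of this waiting time, and it is uniform on a set determined by the earlier locations. So the waiting times multiplied by $a_j$ are independent standard exponentials, independent of all the locations.

The same argument applies in $B$, and the arrivals in $A$ and in $B$ are independent. ∎

**Proof (Theorem 1).** Condition on both sequences $(\alpha_j)$ and $(\beta_j)$. Let $H$ be the conditional distribution function of $K$. For $-1\le i\le n$, almost surely,
$$\{K\le i\}=\{S^-_{i+1}>S^+_{n-i}\}.$$
By Lemma 1, $F_n^+(p)=H(K)$ and $F_n^-(p)=H(K-1)$. Given also $K=i$, the variable $\Pi_n(p)$ is uniform on $[H(i-1),H(i)]$. The length of this interval is the conditional probability of $K=i$. Hence $\Pi_n(p)$ is uniform on $[0,1]$.

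When $\theta$ increases, the left-hand sums in $F_n^\pm$ decrease and the right-hand sums increase. So $\Pi_n$ is nonincreasing. It is continuous because ties have probability zero. Since $p_n^-<p<p_n^+$ almost surely, the events $\{p\le\theta_n(q)\}$ and $\{\Pi_n(p)\ge1-q\}$ coincide. ∎

**Proof (Proposition 1).** We may assume $\eta\le1$. If $h|z|>1/4$, Lemma 7(a) shows that $\Pi_n(p)$ is within $Ch^2$ of $0$ or $1$. By Theorem 1,
$$P(h\le\eta,\ h|z|>1/4)\le C\eta^2.\tag{4}$$
If $h\le\eta$ and $h|z|\le1/4$, Lemma 7(c) gives
$$|\Phi(T_n)-\Phi(z)|\le Ch^2|z|^3\varphi(z)\le Ch^2 .$$
Lemma 7(a) then gives $|\Phi(T_n)-\Pi_n(p)|\le C\eta$. As $\Pi_n(p)$ is uniform, the result follows. ∎

**Proof (Proposition 2).** The reflection $x\mapsto\mathbf 1-x$ exchanges the roles of $A$ and $B$, so it is enough to bound $m^-$ from below. Take $D=A$ and put
$$L=\lceil\log_2t\rceil,\qquad M=\max\big(m^-(2^L),2^{8d}\big).$$

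*The number of scales.* If $s\mathbf 1\notin A$, then $A\subset\{\min_ix_i<s\}$, so $p\le ds$. Hence $w(0)\ge(p/d)^d$. Lemma 3(b) with $y=0$ now gives $m^-(2^l)\ge c\,l^{d-1}$ for $l\ge C\ell_p$. Summing over $l\le L-2$ proves the first assertion, which is trivial when $L\le C\ell_p$. Taking $l=L$ gives
$$L\le C\big(\ell_p+M^{1/(d-1)}\big).\tag{5}$$

*Reduction to the sets $\mathcal C_u$.* We have $m^-(s)+m^+(s)\le s$. Monotonicity of $m^\pm$, Lemma 2(a) and Lemma 5 give
$$\Lambda(t)\le1+LM+\sum_{l=1}^Lm^+(2^l)\le1+LM+2\sum_{|u|\le L}2^{|u|}|\mathcal C_u| .\tag{6}$$
By Lemma 3(a),
$$\sum_{|u|=l}N(u)\le CM\qquad\text{for all }l\le L.\tag{7}$$

*Dimensions 2 and 3.* Here $k=1$. By Lemma 6 and (7), the last sum in (6) is at most $C(L^d+LM)$.

*Dimensions $d\ge4$.* Put $r=\lfloor\frac12\log_2M\rfloor\ge4d$ and $M'=M/r^{d-1}$. Since $k\ge2$, we have $2^rM\le M^{3/2}\le CM'^k$. Lemma 6 therefore gives
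$$2^{|u|}|\mathcal C_u|\le C\min(N(u)+1,M')^k\le C+C\,N(u)\min(N(u),M')^{k-1}.$$
If $|u|=L-s$, at least $c(s+1)^{d-1}$ shapes $u'\succeq u$ have $|u'|=L$. Monotonicity of $N$ and (7) yield $N(u)\le CM/(s+1)^{d-1}$. Using (7) again at each level, the last sum in (6) is at most
$$CL^d+CM^k\sum_{s\ge0}\max(r,s+1)^{-(d-1)(k-1)}\le CL^d+CM^kr^{\,d-k(d-1)} .$$
Here we used $(d-1)(k-1)>1$.

*Conclusion.* By (5) and Young's inequality, $L^d+LM\le C(\ell_p^d+M^{d/(d-1)})$. In every dimension $d\ge2$ we thus obtain
$$\Lambda(t)\le C\ell_p^d+C\,M^\kappa(\log M)^{d-\kappa(d-1)}.\tag{8}$$
If $\Lambda(t)$ exceeds a large enough multiple of $\ell_p^d$, the first term can be absorbed. The exponent of $\log M$ is nonpositive, so $M^\kappa\ge c\Lambda(t)$. Hence $\log M\ge c\log\Lambda(t)$ and $M=m^-(2^L)\le2m^-(t)$. Solving (8) for $M$ gives the result. ∎

**Proof (Proposition 3).** Taking $C$ large makes $n$ large. All $o(\cdot)$ terms below are uniform in $A$.

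Define $t_1,t_2$ by $\Lambda(t_1)=n/2$ and $\Lambda(t_2)=2n$. Then $t_1\ge n/2$. Proposition 2 and $\kappa\le d$ give $\log t_2\le Cn^{1/d}$ and $\mu(t_1/2)\ge cn^{1/d}$. On the two events of Lemma 8 we therefore have
$$\int_0^t(a+b)=\Lambda(t)+o(n)\quad\text{for }t\le t_2,\tag{9}$$
$$ta(t)=(1+o(1))\,m^-(t),\qquad tb(t)=(1+o(1))\,m^+(t)\quad\text{for }t_1/2\le t\le2t_2 .\tag{10}$$
Indeed, the error in (9) is at most $1+(2n+2n^{1/d}\log t_2)/\log n$, and $d\ge2$.

(a) The calls occur at rate $a+b$, so $\int_0^\tau(a+b)$ is a sum of $n$ independent standard exponentials. It lies in $[3n/4,5n/4]$ outside an event of probability at most $2e^{-cn}$. By (9), $t_1<\tau<t_2$.

(b) We use Bernstein's inequality for counting-process martingales (Shorack and Wellner 1986, Appendix B). For such a martingale started at zero, with jumps bounded by $\beta$ and predictable quadratic variation bounded by $s^2$, the probability that its absolute value ever reaches $x$ is at most $2\exp(-x^2/(2s^2+2\beta x/3))$.

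Let $\nu$ count the failure calls. Fix $q\in\{2,3\}$ and $t=2^lt_1\le t_2$, with $l\ge0$ an integer. Put $m=m^-(t)$, and consider the martingale
$$\int_0^{\,\cdot}\mathbb 1\{a(s-)\ge m/(4t)\}\,a(s-)^{-q}\,\big(d\nu(s)-a(s)\,ds\big)\quad\text{on }[0,2t].$$
Its jumps are at most $\beta=(4t/m)^q$, and its predictable quadratic variation is at most $m\beta^2/2$. So its absolute value stays below $m^{2/3}\beta$ outside an event of probability at most $2\exp(-m^{1/3}/2)$. Under (10), the indicator equals one throughout $[0,2t]$.

Take a union bound over the at most $Cn$ values of $l$, and then choose $t$ with $t\le\tau<2t$. We get
$$\sum_{j<K}a_j^{-q}=\int_0^\tau a(s)^{1-q}ds+O\big(\tau^q\,m^-(\tau)^{2/3-q}\big).\tag{11}$$
The integral lies between $\frac\tau2a(\tau/2)^{1-q}$ and $\tau a(\tau)^{1-q}$. By (10) and Lemma 2(a), it is of order $\tau^qm^-(\tau)^{1-q}$. The same statements hold on the safe side.

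The case $q=2$ gives $\sigma^2\asymp\tau^2/\mu(\tau)$. Since $\min(a(\tau),b(\tau))\asymp\mu(\tau)/\tau$, we also get $h\asymp\mu(\tau)^{-1/2}$.

(c) Now $\mu(\tau)=m^-(\tau)$, and (10) gives $b\ge\frac32a$ on $[\tau/2,\tau]$. As $b^{-2}$ is nondecreasing,
$$\int_0^\tau b^{-2}\le2\int_{\tau/2}^\tau b^{-2}\le\frac89\int_0^\tau a^{-2}.$$
Apply (11) with $q=3$ on both sides. This gives
$$\sigma^3\gamma\ge c\,\tau^3\mu(\tau)^{-2}-C\tau^3\mu(\tau)^{-7/3}.$$
For large $n$, part (b) turns this into $\gamma\ge ch$. ∎

**Proof (Theorem 2).** (a) On the event of Proposition 3, Proposition 2 gives $\mu(\tau)\ge c\rho_n^{-2}$, so $h\le C\rho_n$. Proposition 1 now bounds $\Delta_n(A)$.

Let $\Omega$ be the intersection of that event with $\{h|z|\le1/4\}$. By (4),
$$P(\Omega)\ge1-C\rho_n^2 .$$
On $\Omega$, Lemma 7(b,c) and Lemma 2(b) give
$$I_n(\hat p_n)\ge\tfrac49\sigma^2\ge c\,\tau^2/\mu(\tau)\ge c\,\tau^{1+1/d},\qquad n/2\le\Lambda(\tau)\le C\tau^{1-1/d}.$$
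Hence $I_n(\hat p_n)\ge cn^{(d+1)/(d-1)}$.

(b) *Step 1: a sufficient condition.* Suppose that $A$ is such that, on $\Omega$,
$$m^+\ge\tfrac74m^-\ \text{ on }[\tau/2,\tau],\qquad m^-(\tau)\le C\rho_n^{-2}.\tag{12}$$
Then $h\asymp\rho_n$ and $\gamma\ge c_0h$ on $\Omega$, with $c_0=c_0(d)>0$. Fix $x>2$ such that $c_0((x-1)^2-1)/3\ge2$.

On $\Omega\cap\{T_n>x\}$, Lemma 7(c) gives $z\ge x-C\rho_n^2\ge x-1$. Lemma 7(a) then gives
$$\Pi_n(p)\ge\Phi(z)+h\varphi(z)-Ch^2 .$$
Treating the cases $z\le x+1$ and $z>x+1$ separately, we find $\Pi_n(p)\ge\Phi(x)+c\rho_n$ for large $n$. By Theorem 1,
$$P(T_n>x)\le1-\Phi(x)-c\rho_n+C\rho_n^2 .$$
This is the desired lower bound. It remains to construct sets that satisfy (12).

*Step 2: boxes.* For $D=\mathbb U$, the function $m$ is
$$g(t)=\frac1{(d-1)!}\int_0^te^{-s}\big(\log(t/s)\big)^{d-1}ds\sim\frac{(\log t)^{d-1}}{(d-1)!}\qquad(t\to\infty).$$
Two facts follow from the definition of $m$.

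* If $D$ is a union of $J$ boxes up to a null set, then $m(t)\le Jg(t)$.
* If $D$ contains disjoint boxes $Q_i$ with $D_x\subset Q_i$ for all $x\in Q_i$, up to null sets, then $m(t)\ge\sum_ig(t|Q_i|)$.

*Step 3: $d=2,3$.* Let $A=[0,s]^d$ with $s^d=p$. Then $m^-(t)=g(pt)$. The $d$ boxes $\{x_i>s,\ x_j\le s\text{ for }j\ne i\}$ in $B$ give
$$m^+(t)\ge d\,g\big(s^{d-1}(1-s)t\big).$$
So $\liminf_{t\to\infty} m^+(t)/m^-(t)\ge d\ge2$. On $\Omega$ we have $\tau\ge n/2$ and $\log\tau\le Cn^{1/d}$. Hence $m^-(\tau)\le Cn^{(d-1)/d}=C\rho_n^{-2}$, and (12) holds for large $n$.

*Step 4: $d\ge4$.* Put $s=(1-p)^{1/k}$, and fix $\zeta\in(0,1)$ with $\zeta^2<s<(1-\zeta)^2$. For an integer $J\ge1$ and $\xi\in[0,1-\zeta]$, define the staircase
$$\Sigma=\bigcup_{i=0}^{J-1}[x_i,1]\times[y_i,1],\qquad x_i=\xi+\frac{i\zeta}J,\quad y_i=\xi+\frac{(J-1-i)\zeta}J .$$
Its area exceeds $s$ at $\xi=0$ and is less than $s$ at $\xi=1-\zeta$. Choose $\xi$ so that the area equals $s$. Let $A$ be the closure of the complement of $\Sigma^k\times[0,1]^{d-2k}$ in $\mathbb U$. Then $|A|=p$.

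Up to null sets, $A$ is a union of at most $k(J+1)$ boxes and $B$ is a union of $J^k$ boxes. So, for $t\ge2$,
$$m^-(t)\le CJ(\log t)^{d-1},\qquad\Lambda(t)\le CJ^k(\log t)^d.\tag{13}$$
Take $J=\lfloor c_1n^{1/k}(\log n)^{-d/k}\rfloor$. If $c_1=c_1(d)$ is small enough, (13) and $\Lambda(\tau)\ge n/2$ force $\tau\ge n^6$ on $\Omega$.

The squares $[x_i,x_i+\zeta/J)\times[y_i,y_i+\zeta/J)$ are disjoint. Each contains every point of $\Sigma$ that lies below one of its points. Their products give, after reflection, $J^k$ boxes of the kind required in Step 2. Each has volume $(\zeta/J)^{2k}\ge n^{-2}$ for large $n$. Therefore
$$m^+(t)\ge J^kg(t^{1/3})\ge cJ^k(\log t)^{d-1}\qquad\text{for }t\ge n^3.\tag{14}$$
Since $k\ge2$ and $J\to\infty$, (13) and (14) give the first part of (12).

Integrating (14) against $dt/t$ over $[\sqrt\tau,\tau]$ gives $cJ^k(\log\tau)^d\le\Lambda(\tau)\le2n$. So $\log\tau\le C\log n$. By (13),
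$$m^-(\tau)\le CJ(\log n)^{d-1}\le Cn^{1/k}(\log n)^{d-1-d/k}=C\rho_n^{-2}.$$
This is the second part of (12).

(c) In this part the constants may depend on $A$. Near the given point, $A=\{x_d\le f(x_1,\dots,x_{d-1})\}$ with all partial derivatives of $f$ at most $-c$. Consider a nearby point $x$ at vertical distance at most $s$ below the graph, with $s$ small. It satisfies $x+Cse_i\notin A$ for every $i$, so $v^-(x)\le Cs^d$. Hence $W^-(\varepsilon)\ge c\varepsilon^{1/d}$ for small $\varepsilon$, and likewise for $W^+$.

By Lemma 2, $\mu(t)\ge ct^{1-1/d}\ge c\Lambda(t)$ for large $t$. Proposition 3 gives $h\le Cn^{-1/2}$ with probability at least $1-Cn^{-2}$, and Proposition 1 concludes. ∎

**Proof (Corollary 1).** By enlarging $C_q$ we may assume that $\rho_n$ is small. On $\Omega$, Lemma 7(b,c) gives $\hat p_n\in(p_n^-,p_n^+)$, $z(\hat p_n)=0$ and $h(\hat p_n)\le C\rho_n$.

Let $|y|\le|\Phi^{-1}(q)|+1$ and $\theta=\hat p_n+yI_n(\hat p_n)^{-1/2}$. Lemma 7(b), applied at $\hat p_n$, gives $|z(\theta)+y|\le C_q\rho_n$ and $h(\theta)\le C\rho_n$. By Lemma 7(a),
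$$|\Pi_n(\theta)-(1-\Phi(y))|\le C_q\rho_n .$$
Since $\Pi_n$ is nonincreasing, it crosses the level $1-q$ at a value of $y$ within $C_q\rho_n$ of $\Phi^{-1}(q)$, after enlarging $C_q$ once more. ∎
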